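\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Law}{\mathscr L}
\newcommand{\one}{\mathbf 1}
\newcommand{\tail}{\overline\Pi}
\renewcommand{\epsilon}{\varepsilon}

\title{When aggregate reinsurance suffices:\\ exact isoperimetry for subordinators}
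\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinsurance treaty satisfies the no-sabotage condition if neither party gains from an additional or a larger claim. For claims following a driftless subordinator, we ask whether the retained loss of every such treaty has the law of a non-decreasing $1$-Lipschitz function of the aggregate loss. We prove that this holds at all horizons if and only if the L\'evy measure has a log-convex density $m$ for which $(m*m)/m$ is non-decreasing, with a truncation in the case of infinite activity. This gives an exact isoperimetric inequality for decreasing sets in Poisson space. It covers the Cram\'er--Lundberg model with exponential claims and the gamma and inverse Gaussian processes. Under this condition and finite variance, Bass-type strategies achieve the least ceded variance among all no-sabotage dynamic strategies, whatever constraint is placed on the terminal law. For every L\'evy measure with finite second moment, the two classes of terminal laws agree up to $o(\sqrt T)$ in Wasserstein distance as the horizon $T$ grows.
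\end{abstract}

\section{Introduction}

A reinsurance contract may depend on the date and the size of every claim, yet most of the theory treats it as a function of the aggregate loss. The usual justification is Borch's mutuality principle \cite{Bo62}, in the form of the comonotone improvement theorem \cite{LaMe94,LuRu08}: every sharing rule can be replaced by an aggregate one that is less risky for each party in convex order. This argument does not apply to value-at-risk, skewness or kurtosis, which do not respect convex order. Indeed, value-at-risk constraints can make non-comonotone allocations strictly better \cite{BlLa26}. See \cite{AcAlGa25} for a transport approach to general treaties.

The same issue arises in dynamic reinsurance. Acciaio, Garcia Flores, Marini and Pammer \cite{AGMP} minimize the variance of the ceded risk subject to constraints on the terminal surplus. They show that a non-decreasing $1$-Lipschitz image of the unreinsured law is reached at least cost by an analogue of the Bass martingale. They then optimize over these images only, which gives a problem for quantile functions, and impose value-at-risk, skewness and kurtosis constraints among others. This leaves open what is lost by considering only these laws.

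We study this question under the no-sabotage condition, a standard safeguard against moral hazard \cite{CaDa03}, imposed here on the whole history of claims. Our main result, Theorem~\ref{thm:main}, determines all driftless subordinators for which no terminal law is lost at any horizon. They are those with a log-convex L\'evy density $m$ such that $(m*m)/m$, suitably truncated when $m$ is not integrable, is non-decreasing. In the Tweedie family $m(z)=cz^{-1-\alpha}e^{-\theta z}$ this means exactly $-1\le\alpha\le1/2$. The range runs from exponential claims, used in all numerical examples of \cite{AGMP}, through the gamma process to the inverse Gaussian process.

In these models, and given finite variance, we obtain a mutuality principle that needs no risk aversion on the insurer's side. Every no-sabotage strategy can be replaced by a Bass strategy which leaves the insurer's terminal law \emph{unchanged} and reduces the reinsurer's risk in convex order (Corollary~\ref{cor:reins}). For every other driftless subordinator the replacement fails at all sufficiently short horizons. We do not classify the models in which it is possible at one given horizon. We do show that, whenever the variance is finite, it is possible up to an error $o(\sqrt T)$ at long horizons $T$, or equivalently in large portfolios (Theorem~\ref{thm:large}).

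The main result is an isoperimetric theorem. For Gaussian measures, half-spaces have the smallest enlargements \cite{SuTs74,Bo75}. Equivalently, every $1$-Lipschitz functional is distributed as a contraction of one coordinate. We prove the counterpart for decreasing sets of jump configurations, with total variation as the distance and the sets $\{S_T\le a\}$ as half-spaces (Corollary~\ref{cor:iso}).

The closest exact results known to us are finite-dimensional. Bollob\'as and Leader \cite{BoLe91} treat down-sets in the weighted discrete cube, and Strzelecka \cite{St17} solves the $\ell^1$ isoperimetric problem for two exponential variables. Bobkov and Houdr\'e \cite{BoHo96} show that the sum has the largest variance among $1$-Lipschitz functions of independent variables for the $\ell^1$-distance. Dispersive comparisons of sums appear in \cite{SaMo78,LeTh81}. On Poisson space there are isoperimetric bounds \cite{HoPr,DeJoSa} and hypercontractive estimates for monotone functionals \cite{NoPeYa}. We know of no earlier identification of extremal sets for a subordinator with a L\'evy density.

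The proof singles out one claim and compares the other claims at two values of the total loss by a monotone transport. This yields a planar inequality. A differential inequality in time then shows that the largest possible isoperimetric defect is at most a fixed fraction of itself. The converse follows from the first two orders of a short-time expansion.

\paragraph{Notations.}
\begin{itemize}
\item $\Law(X)$ is the law of $X$, and $X\sim Y$ means equality in law. We write $\preceq_c$ for convex order and $\Wcal_2$ for the quadratic Wasserstein distance.
\item A \emph{contraction} is a non-decreasing $1$-Lipschitz map $\RR\to\RR$.
\item $\gamma$ is the standard normal law, $\Phi$ is its CDF, and $I:=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$.
\item $*$ denotes convolution and $m^{*n}$ the $n$-th convolution power. Densities on $[0,\infty)$ are extended by zero.
\item A subset of an ordered space is \emph{decreasing} if it contains every element below one of its elements.
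\end{itemize}

\section{Background on Subordinators and Monotone Transport}

Throughout, $\Pi\ne0$ is a measure on $(0,\infty)$ with $\int(1\wedge z)\,\Pi(dz)<\infty$. We put $\tail(x):=\Pi((x,\infty))$ and $\tail(\infty):=0$. Let $N$ be a Poisson random measure with intensity $dt\,\Pi(dz)$, compensated measure $\widetilde N$ and augmented natural filtration $(\Fcal_t)$. The cumulative claims form the driftless subordinator
\[
S_t=\int_0^t\!\!\int z\,N(ds,dz),
\]
and $\mu_t$ and $F_t$ denote the law and the CDF of $S_t$.

The support of $\mu_t$ contains $0$. If $\Pi$ has a positive density and $t>0$, then $F_t$ is continuous and strictly increasing on $[0,\infty)$. For every bounded continuous $g$ vanishing near $0$, we have \cite[Corollary~8.9]{Sa99}
\begin{equation}\label{eq:smalltime}
\lim_{t\downarrow0}t^{-1}\EE[g(S_t)]=\int g\,d\Pi .
\end{equation}

Let $\Omega_T$ be the set of finite, purely atomic measures on $[0,T]$. It is a Borel subset of the Polish space of finite measures with the weak topology. We write $|\omega|$ for the total mass of $\omega$. The \emph{claims history} up to time $t\le T$ is
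\[
\xi_t:=\sum_{s\le t}\Delta S_s\,\delta_s\in\Omega_T,\qquad\text{so that } |\xi_t|=S_t .
\]
For $Y=Y(\xi_T)$, set $\nabla_{t,z}Y:=Y(\xi_T+z\delta_t)-Y(\xi_T)$. We use two classical results.

\begin{theorem}[Clark--Ocone formula, \cite{LaPe11}]\label{thm:CO}
If $Y=Y(\xi_T)$ is square-integrable, then, with a predictable version of the integrand,
\[
Y=\EE[Y]+\int_0^T\!\!\int\EE[\nabla_{t,z}Y\mid\Fcal_{t-}]\,\widetilde N(dt,dz).
\]
\end{theorem}

\begin{theorem}[Monotone coupling, {\cite[Theorem~2.9]{Sa15}}]\label{thm:mon}
Let $X,Y$ be square-integrable, and let $\varphi$ be non-decreasing with $\varphi(X)\sim Y$. Then $X-\varphi(X)\preceq_cX-Y$ and
\[
\EE|X-\varphi(X)|^2=\Wcal_2^2(\Law(X),\Law(Y))\le\EE|X-Y|^2,
\]
with equality only if $Y=\varphi(X)$ a.s.
\end{theorem}

\section{Reinsurance treaties and the auxiliary one-claim problem}

We first define the contracts to be compared. We then solve a planar problem, which describes the effect of one additional claim.

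\subsection{No-sabotage treaties and dynamic strategies}

\begin{definition}[Treaty]
A \emph{treaty} with horizon $T$ is a Borel map $R:\Omega_T\to[0,\infty)$ with $R(0)=0$ that satisfies the no-sabotage condition
\begin{equation}\label{eq:NS}
0\le R(\omega+\eta)-R(\omega)\le|\eta|,\qquad\omega,\eta\in\Omega_T .
\end{equation}
It is \emph{aggregate} if $R(\omega)=\varphi(|\omega|)$ for a contraction $\varphi$.
\end{definition}

The insurer retains $R(\xi_T)$ and cedes $S_T-R(\xi_T)$. Condition \eqref{eq:NS} says that both amounts are non-decreasing in every claim.

\begin{example}
Quota-share and excess-of-loss covers with deterministic time-dependent terms are treaties. They remain so when aggregate deductibles or limits are added. Ceding the $k$ largest claims is also a treaty.
\end{example}

The class of laws to be examined is
\[
\Acal_T:=\{\Law(\varphi(S_T)):\varphi\text{ is a contraction}\}.
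\]
Up to the change of sign from surplus to loss, this is the class $\Acal$ of \cite{AGMP}. If $R(\xi_T)\sim\varphi(S_T)$ for a treaty $R$ and a contraction $\varphi$, then $\varphi(0)=0$. Indeed, $0\le R(\xi_T)\le S_T$, so the supports of both variables have minimum $0$.

\begin{lemma}\label{lem:crit}
Suppose that $\Pi$ has a positive density. For a treaty $R$ and $x\ge0$, define $a_R(x)\in[x,\infty]$ by $F_T(a_R(x))=\PP(R(\xi_T)\le x)$. Then $\Law(R(\xi_T))\in\Acal_T$ if and only if
\begin{equation}\label{eq:crit}
a_R(x+h)\ge a_R(x)+h,\qquad x,h\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
If $R(\xi_T)\sim\varphi(S_T)$ for a contraction $\varphi$, then $a_R(x)=\sup\{s:\varphi(s)\le x\}$, and \eqref{eq:crit} follows. Conversely, $a_R$ is right-continuous, so $\varphi(s):=\min\{x\ge0:a_R(x)\ge s\}$ satisfies $\varphi(s)\le x$ if and only if $s\le a_R(x)$. Hence $\varphi(S_T)\sim R(\xi_T)$, and \eqref{eq:crit} makes $\varphi$ a contraction.
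\end{proof}

Whenever we discuss dynamic strategies, we assume $\int z^2\,\Pi(dz)<\infty$. A \emph{strategy} is a predictable function $r$ with $0\le r(t,z)\le z$, giving the part retained of a claim of size $z$ at time $t$. As in \cite{AGMP}, the reinsurer receives the compensator of the ceded claims, up to a deterministic surcharge. The insurer's centered net loss and the cost of the strategy are
\[
L^r:=\int_0^T\!\!\int r\,d\widetilde N,\qquad
J(r):=\EE\sum_{t\le T}|\Delta S_t-r(t,\Delta S_t)|^2=\operatorname{Var}(S_T-L^r).
\]

\begin{definition}[No-sabotage and Bass strategies]
We call $r$ a \emph{no-sabotage strategy} if $L^r=R(\xi_T)-\EE[R(\xi_T)]$ a.s.\ for some treaty $R$. We call it a \emph{Bass strategy} if $R$ can be chosen aggregate.
\end{definition}

The condition is placed on the final net loss, since a claim also affects later retentions and premiums. By Theorem~\ref{thm:CO} and \eqref{eq:NS}, every treaty is implemented by a strategy. For $R(\omega)=\varphi(|\omega|)$ this strategy is
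\[
r(t,z)=\varphi_t(S_{t-}+z)-\varphi_t(S_{t-}),\qquad\varphi_t(s):=\EE[\varphi(s+S_{T-t})],
\]
which is the construction of \cite{AGMP}.

\subsection{A monotone-transport tool for a marked claim}

For the rest of this section we assume:
\begin{itemize}
\item[(C$_0$)] $\Pi(dz)=m(z)\,dz$, where $m:[0,\infty)\to(0,\infty)$ is continuous, log-convex and integrable, and $(m*m)/m$ is non-decreasing.
\end{itemize}
Put $\lambda:=\int m$. A convex integrable function on a half-line is non-increasing, so $m^{*n}\le m(0)\lambda^{n-1}$. Log-convexity is used in the form
\begin{equation}\label{eq:LC}
y\longmapsto m(y+w)/m(y)\quad\text{is non-decreasing for each }w\ge0 .
\end{equation}
For $t>0$ we have
\begin{equation}\label{eq:series}
\mu_t(dx)=e^{-\lambda t}\delta_0(dx)+f_t(x)\,dx,\qquad f_t=e^{-\lambda t}\sum_{n\ge1}\frac{t^n}{n!}\,m^{*n},
\end{equation}
and $f_t$ is continuous and positive on $[0,\infty)$.

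\begin{lemma}\label{lem:ratio}
For every $n\ge1$, the function $u_n:=m^{*n}/m$ is non-decreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
For $a>0$, let $p_a$ be the probability measure on $(0,a)$ with density $m(x)m(a-x)/m^{*2}(a)$. Fix $v>0$. We have $p_a([0,v])=1$ for $a\le v$, while for $a>v$,
\[
p_a([0,v])=\frac1{u_2(a)}\int_0^vm(x)\,\frac{m(a-x)}{m(a)}\,dx .
\]
This is non-increasing in $a$, by \eqref{eq:LC} and the assumption on $u_2$. Thus $p_a$ increases stochastically with $a$. Since $u_{n+1}(a)=u_2(a)\int u_n\,dp_a$, the claim follows by induction.
\end{proof}

Fix $t>0$. For $a>0$, define
\[
\kappa_a(dx):=\frac{m(a-x)}{f_t(a)}\,\one_{[0,a)}(x)\,\mu_t(dx),\qquad K_a(v):=\kappa_a([0,v]).
\]
Given $S_t=a$, the measure $t\kappa_a$ counts the expected number of claims whose removal leaves the total $x$. The next lemma says that the marked claim and the remainder both grow with $a$. It is in the spirit of Efron's theorem \cite{Ef65}, although that theorem assumes log-concavity.

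\begin{lemma}\label{lem:K}
For $0\le v<a$ and $h>0$,
\begin{equation}\label{eq:K}
K_{a+h}(v)\le K_a(v)\le K_{a+h}(v+h).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ratio}, $f_t/m$ is non-decreasing. Together with \eqref{eq:LC}, this shows that $m(a-x)/f_t(a)$ is non-increasing in $a>x$. The first inequality follows.

For the second, put $s:=a-v>0$ and $g:=(m\one_{[s,\infty)})*\mu_t$. Then $K_b(b-s)=g(b)/f_t(b)$ for $b\ge s$, so it suffices to show that $g/f_t$ is non-decreasing. Fix $\epsilon>0$, let $\rho:=\delta_0+\epsilon m(x)\,dx$, and write
\[
\rho^{*k}=\delta_0+f^{(k)}(x)\,dx,\qquad g^{(k)}:=(m\one_{[s,\infty)})*\rho^{*(k-1)} .
\]
Let $q_k:=g^{(k)}/f^{(k)}$ on $(0,\infty)$ and $q_k(0):=0$. The function $q_1=\epsilon^{-1}\one_{[s,\infty)}$ is non-decreasing. Convolving once more with $\rho$ gives $q_{k+1}(b)=\int q_k\,dp^{k}_b$ for $b>0$, where $p_b^k$ is the probability measure
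\[
p^{k}_b(dx):=\frac{f^{(k)}(b)\,\delta_b(dx)+\epsilon\,m(b-x)\one_{[0,b)}(x)\,\rho^{*k}(dx)}{f^{(k+1)}(b)} .
\]
For $w\ge0$, its mass on $[0,w]$ is $1$ if $b\le w$. If $b>w$, this mass is
\[
\epsilon\int_{[0,w]}\frac{m(b-x)}{f^{(k+1)}(b)}\,\rho^{*k}(dx),
\]
which is non-increasing in $b$ by \eqref{eq:LC} and Lemma~\ref{lem:ratio}. Hence $p_b^k$ increases stochastically with $b$, and by induction every $q_k$ is non-decreasing.

Now take $\epsilon=t/k$ and let $k\to\infty$. By the binomial expansion and dominated convergence, $f^{(k)}\to e^{\lambda t}f_t$ and $g^{(k)}\to e^{\lambda t}g$ pointwise. Thus $g/f_t$ is non-decreasing.
\end{proof}

\subsection{Solution of the one-claim problem}

On $[0,\infty)^2$, consider the measure $\pi_t:=\mu_t\otimes\Pi$ and the triangles $H_a:=\{(x,z):x+z\le a\}$.

\begin{proposition}\label{prop:one}
Assume \textup{(C$_0$)} and let $t,a,h>0$. Let $D,D'\subset[0,\infty)^2$ be decreasing Borel sets such that $\{x:(x,0)\in D\}=[0,a]$ and
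\begin{equation}\label{eq:enl}
(x+v,\,z+h-v)\in D'\qquad\text{for all }(x,z)\in D,\ v\in[0,h].
\end{equation}
Then
\begin{equation}\label{eq:one}
\frac{\pi_t(D')-\pi_t(H_{a+h})}{f_t(a+h)}\ \ge\ \frac{\pi_t(D)-\pi_t(H_a)}{f_t(a)} .
\end{equation}
\end{proposition}

\begin{proof}
Put $b:=a+h$. For $x\in[0,a]$ and $x'\in[0,b]$, define the signed heights above the triangles by
\[
d(x):=\sup\{z:(x,z)\in D\}-(a-x),\qquad d'(x'):=\sup\{z:(x',z)\in D'\}-(b-x').
\]
The second set is nonempty because $(b,0)\in D'$. For $y\ge0$ and $d\in[-y,\infty]$, let
\[
\Gamma(y,d):=\int_0^d\frac{m(y+w)}{m(y)}\,dw .
\]
This oriented integral is non-decreasing in $d$. By \eqref{eq:LC} it is also non-decreasing in $y$: the integrand increases with $y$ for $w>0$ and decreases for $w<0$.

The set $D$ lies in $[0,a]\times[0,\infty)$, and $\mu_t$ has no atom at $a$ or $b$. By Fubini's theorem, the right-hand side of \eqref{eq:one} equals the first of the integrals
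\begin{equation}\label{eq:two}
\int\Gamma(a-x,d(x))\,\kappa_a(dx),\qquad\int\Gamma(b-x',d'(x'))\,\kappa_b(dx'),
\end{equation}
and the left-hand side is at least the second.

We compare them by monotone transport. For $c\in\{a,b\}$, the map $X_c(u):=\inf\{v\ge0:K_c(v)\ge u\}$ sends Lebesgue measure on $(0,|\kappa_c|)$ to $\kappa_c$. Lemma~\ref{lem:K} gives $|\kappa_a|\le|\kappa_b|$ and
\[
X_a(u)\le X_b(u)\le X_a(u)+h\quad\text{if }u<|\kappa_a|,\qquad
X_b(u)\ge a\quad\text{if }|\kappa_a|<u<|\kappa_b| .
\]
In the first case, write $x=X_a(u)$ and $x'=X_b(u)$. Then $b-x'\ge a-x$, and \eqref{eq:enl} with $v=x'-x$ gives $d'(x')\ge d(x)$. Hence
\[
\Gamma(b-x',d'(x'))\ge\Gamma(b-x',d(x))\ge\Gamma(a-x,d(x)).
\]
In the second case, \eqref{eq:enl} applied to $(a,0)\in D$ gives $d'(X_b(u))\ge0$, so the second integrand in \eqref{eq:two} is non-negative at $X_b(u)$. Integrating in $u$ proves \eqref{eq:one}.
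\end{proof}

\section{Main Problem and Characterization of the Claim Processes}

We return to an arbitrary L\'evy measure $\Pi$ and consider the following condition.
\begin{itemize}
\item[(C)] $\Pi$ has a positive log-convex density $m$ on $(0,\infty)$, and for every $\epsilon>0$ the function
\[
k_\epsilon(a):=\int_\epsilon^{a/2}\frac{m(y)\,m(a-y)}{m(a)}\,dy
\]
is non-decreasing on $(2\epsilon,\infty)$.
\end{itemize}
If $m$ is log-convex and integrable, the second requirement is equivalent to $(m*m)/m$ being non-decreasing. One direction follows by letting $\epsilon\downarrow0$. For the other, $(m*m)/(2m)-k_\epsilon$ is the integral over $(0,\epsilon)$, which is non-increasing in $a$ by \eqref{eq:LC}.

\begin{theorem}\label{thm:main}
For a driftless subordinator with L\'evy measure $\Pi\neq0$, the following are equivalent.
\begin{itemize}
\item[\textup{(i)}] For every $T>0$ and every treaty $R$ with horizon $T$, there is a contraction $\varphi$ with $R(\xi_T)\sim\varphi(S_T)$.
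\item[\textup{(ii)}] The same holds for all treaties along some sequence of horizons $T_n\downarrow0$.
\item[\textup{(iii)}] $\Pi$ satisfies \textup{(C)}.
\end{itemize}
\end{theorem}

Clearly (i) implies (ii). The other implications are proved in Sections~\ref{sec:suff} and~\ref{sec:nec}. We first derive two consequences. The first shows that, under (C), the quantile problem of \cite{AGMP} solves the constrained reinsurance problem over all no-sabotage strategies.

\begin{corollary}[Optimality of Bass strategies]\label{cor:reins}
Assume \textup{(C)} and $\int z^2\,\Pi(dz)<\infty$. For every no-sabotage strategy $r$ there is a Bass strategy $r^*$ with
\[
L^{r^*}\sim L^r,\qquad S_T-L^{r^*}\preceq_cS_T-L^r,\qquad J(r^*)\le J(r).
\]
The last inequality is strict unless $r=r^*$ a.e. Consequently, for any set $\Ccal$ of centered laws,
\[
\inf_{\substack{r\text{ no-sabotage}\\ \Law(L^r)\in\Ccal}}J(r)\ =\ \inf_{\nu\in\Ccal\cap\Acal_T}\Wcal_2^2\big(\nu,\Law(S_T-\EE[S_T])\big),
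\]
and every minimizer on the left is a Bass strategy.
\end{corollary}

\begin{proof}
Let $R$ be a treaty associated with $r$. Take $\varphi$ from Theorem~\ref{thm:main}, and let $r^*$ be its Bass strategy. Theorem~\ref{thm:mon}, with $X=S_T$ and $Y=R(\xi_T)$, gives the comparisons. Equal costs force $L^r=L^{r^*}$, and then $r=r^*$ a.e.\ by the It\^o isometry. Finally, each centered $\nu\in\Acal_T$ is reached by a Bass strategy, whose cost is the stated squared distance.
\end{proof}

The replacement also preserves solvency constraints involving a surcharge that is non-decreasing in $J(r)$, such as the value-at-risk constraint computed in \cite{AGMP}.

For a Borel set $A\subset\Omega_T$, let $A^h:=\{\omega+\eta:\omega\in A,\ \eta\in\Omega_T,\ |\eta|\le h\}$. This set is analytic, hence universally measurable. If $A$ is decreasing, $A^h$ consists of the histories within total variation distance $h$ of some element of $A$.

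\begin{corollary}[Isoperimetry]\label{cor:iso}
Assume \textup{(C)}. For $T>0$, $a,h\ge0$ and every nonempty decreasing Borel set $A\subset\Omega_T$,
\[
\PP(\xi_T\in A)\ge\PP(S_T\le a)\quad\Longrightarrow\quad\PP(\xi_T\in A^h)\ge\PP(S_T\le a+h).
\]
Equality holds for $A=\{|\omega|\le a\}$. Conversely, if $\Pi$ has a positive density and this implication always holds, then \textup{(C)} holds.
\end{corollary}

\begin{proof}
For a nonempty compact $K\subset A$, put $R(\omega):=\min_{\eta\in K}|(\omega-\eta)^+|$. The map $(\omega,\eta)\mapsto|(\omega-\eta)^+|$ is lower semicontinuous, so the minimum exists and $R$ is Borel. It is a treaty that vanishes on $K$. Since $\omega=\omega\wedge\eta+(\omega-\eta)^+$, we have $\{R\le h\}\subset A^h$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:crit},
\[
\PP(\xi_T\in A^h)\ge F_T(a_R(0)+h),\qquad F_T(a_R(0))\ge\PP(\xi_T\in K).
\]
Inner regularity now gives the implication. For the converse, apply it to the sets $A=\{R\le x\}$, where $R$ is any treaty. Since $A^h\subset\{R\le x+h\}$, this yields \eqref{eq:crit}, and hence (i).
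\end{proof}

\subsection{Sufficiency}\label{sec:suff}

\begin{proof}[Proof of Theorem~\ref{thm:main}, \textup{(iii)}$\Rightarrow$\textup{(i)}]
Fix $T$. In Steps 1--3 we assume (C$_0$). Define the largest defect
\[
\beta:=\sup\big\{F_t(a+h)-\PP(R(\xi_t)\le x+h)\big\},
\]
where the supremum runs over all treaties $R$ with horizon $T$, all $t\in(0,T]$, and all $a,x,h\ge0$ with $F_t(a)\le\PP(R(\xi_t)\le x)$. Then $0\le\beta\le1$. By Lemma~\ref{lem:crit}, it suffices to show that $\beta=0$.

\emph{Step 1: evolution in time.} Fix a treaty $R$ and $x,h>0$. For $y,z\ge0$, set
\[
G_t(y):=\PP(R(\xi_t)\le y),\qquad G_{t,z}(y):=\PP(R(\xi_t+z\delta_t)\le y).
\]
Conditioning on the last claim before $t$ gives
\[
G_t(y)=e^{-\lambda t}+\int_0^te^{-\lambda(t-s)}\int G_{s,z}(y)\,\Pi(dz)\,ds .
\]
Thus $G_t(y)$ is Lipschitz in $t$. By \eqref{eq:series}, $(t,a)\mapsto F_t(a)$ is $C^1$ on $(0,\infty)^2$. We have
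\begin{equation}\label{eq:evol}
\partial_tG_t(y)=\int G_{t,z}(y)\,\Pi(dz)-\lambda G_t(y)\ \text{ for a.e.\ }t,\qquad
\partial_tF_t(a)=\pi_t(H_a)-\lambda F_t(a).
\end{equation}

The function $t\mapsto G_t(x)$ is non-increasing and starts at $1$. Let $t_0:=\max\{t\le T:G_t(x)=1\}$. For $t\le t_0$ there is no positive defect, since $G_t(x+h)=1$. For $t\in(t_0,T]$, define $a_t\in[x,\infty)$ and $\ell(t)$ by
\[
F_t(a_t)=G_t(x),\qquad \ell(t):=F_t(a_t+h)-G_t(x+h).
\]
Both are locally Lipschitz by the implicit function theorem. Moreover, $\ell(t)\le1-G_t(x)$, so $\limsup_{t\downarrow t_0}\ell(t)\le0$.

\emph{Step 2: reduction to the plane.} Fix $t\in(t_0,T]$, and consider the decreasing Borel subsets of $[0,\infty)^2$
\[
D:=\{(y,z):F_t(y)\le G_{t,z}(x)\},\qquad D':=\{(y,z):F_t(y)\le G_{t,z}(x+h)+\beta\}.
\]
The section of $D$ at $z=0$ is $[0,a_t]$. If $R(z\delta_t)>x$, then $G_{t,z}(x)=0$ and the section at $z$ is empty. Otherwise $G_{t,z}(x)\ge\PP(\xi_t=0)=F_t(0)$. Since $F_t$ is continuous on $[0,\infty)$, the section has $\mu_t$-measure $G_{t,z}(x)$ in both cases. The section of $D'$ has measure at most $G_{t,z}(x+h)+\beta$. Hence
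\begin{equation}\label{eq:sections}
\pi_t(D)=\int G_{t,z}(x)\,\Pi(dz),\qquad\pi_t(D')\le\int G_{t,z}(x+h)\,\Pi(dz)+\lambda\beta .
\end{equation}

To check \eqref{eq:enl}, let $(y,z)\in D$ and $v\in[0,h]$. The map $\omega\mapsto R(\omega+z\delta_t)-R(z\delta_t)$ is a treaty. Apply the definition of $\beta$ to it at the level $x-R(z\delta_t)\ge0$, and then use \eqref{eq:NS}. This gives
\[
F_t(y+v)\le G_{t,z}(x+v)+\beta\le G_{t,z+h-v}(x+h)+\beta ,
\]
so $(y+v,z+h-v)\in D'$. Therefore Proposition~\ref{prop:one} applies with $a=a_t$.

\emph{Step 3: the defect vanishes.} Differentiating $F_t(a_t)=G_t(x)$ and using \eqref{eq:evol} and \eqref{eq:sections}, we find for a.e.\ $t$ that
\[
f_t(a_t)\,\dot a_t=\pi_t(D)-\pi_t(H_{a_t}).
\]
Proposition~\ref{prop:one} then gives $f_t(a_t+h)\,\dot a_t\le\pi_t(D')-\pi_t(H_{a_t+h})$. Consequently,
\[
\dot\ell(t)=f_t(a_t+h)\,\dot a_t+\pi_t(H_{a_t+h})-\int G_{t,z}(x+h)\,\Pi(dz)-\lambda\ell(t)\ \le\ \lambda(\beta-\ell(t)).
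\]
So $e^{\lambda t}(\beta-\ell(t))$ is non-decreasing on $(t_0,T]$. By Step 1, $\ell(t)\le(1-e^{-\lambda T})\beta$.

This bounds every term in the definition of $\beta$ with $x,h>0$. Terms with $h=0$ are non-positive, and the bound extends to $x=0$ by right-continuity of $G_t$. Thus $\beta\le(1-e^{-\lambda T})\beta$, and $\beta=0$.

\emph{Step 4: the general case.} Assume (C), and let $m_\epsilon(z):=m(z+\epsilon)$ for $z\ge0$. Then
\begin{equation}\label{eq:shift}
\frac{(m_\epsilon*m_\epsilon)(a)}{m_\epsilon(a)}=2\,\frac{m(a+2\epsilon)}{m(a+\epsilon)}\,k_\epsilon(a+2\epsilon)
\end{equation}
is non-decreasing, so $m_\epsilon$ satisfies (C$_0$). The history $\xi^\epsilon:=\sum_{t\le T}(\Delta S_t-\epsilon)^+\delta_t$ has L\'evy density $m_\epsilon$. By Steps 1--3, $R(\xi^\epsilon)\sim\varphi_\epsilon(|\xi^\epsilon|)$ for a contraction $\varphi_\epsilon$ with $\varphi_\epsilon(0)=0$.

As $\epsilon\downarrow0$ we have $|\xi_T-\xi^\epsilon|\to0$ a.s., and hence $R(\xi^\epsilon)\to R(\xi_T)$ by \eqref{eq:NS}. By the Arzel\`a--Ascoli theorem, a subsequence of $(\varphi_\epsilon)$ converges locally uniformly to a contraction $\varphi$. It follows that $R(\xi_T)\sim\varphi(S_T)$.
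\end{proof}

\subsection{Necessity}\label{sec:nec}

Two families of treaties suffice. A deductible that changes once forces log-convexity, and a layer of the second largest claim forces the monotonicity of $k_\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, \textup{(ii)}$\Rightarrow$\textup{(iii)}]
\emph{Step 1: a changing deductible.} For $d_1,d_2\in[0,\infty]$ and $\theta\in(0,1)$, consider the treaty
\[
R_n(\omega):=\sum_{t\le\theta T_n}(\omega(\{t\})-d_1)^++\sum_{t>\theta T_n}(\omega(\{t\})-d_2)^+ .
\]
Its retained loss has the law at time $T_n$ of a driftless subordinator whose L\'evy measure $\widehat\Pi$ has tail $\theta\tail(x+d_1)+(1-\theta)\tail(x+d_2)$. By (ii), $R_n(\xi_{T_n})\sim\varphi_n(S_{T_n})$ for contractions $\varphi_n$ with $\varphi_n(0)=0$. Along a subsequence, $\varphi_n\to\varphi$ locally uniformly.

Let $g$ be bounded, continuous and zero near $0$. The functions $g\circ\varphi_n$ are uniformly bounded, vanish on a common neighborhood of $0$, and converge locally uniformly. By \eqref{eq:smalltime}, the measures $T_n^{-1}\mu_{T_n}$ are bounded and tight outside that neighborhood. Applying \eqref{eq:smalltime} to both subordinators gives $\int g\,d\widehat\Pi=\int g\circ\varphi\,d\Pi$. Therefore
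\[
\theta\tail(x+d_1)+(1-\theta)\tail(x+d_2)=\tail(c(x)),\qquad x>0,
\]
where $c(x):=\sup\{s:\varphi(s)\le x\}\ge x$ satisfies $c(x+h)\ge c(x)+h$. Given $a_1,a_2\in(0,\infty]$, choose $0<x<a_1\wedge a_2$ and $d_i=a_i-x$. We obtain $c\in(0,\infty]$ such that
\begin{equation}\label{eq:concave}
\theta\tail(a_1+h)+(1-\theta)\tail(a_2+h)\le\tail(c+h)\quad\text{for all }h\ge0,\text{ with equality at }h=0 .
\end{equation}

\emph{Step 2: log-convexity.} By the equality in \eqref{eq:concave}, the range of $\tail$ on $(0,\infty]$ is an interval. Hence $\tail$ is continuous.

It is also strictly decreasing where it is positive. Otherwise $\tail(a_1)=\tail(a_1+h)>0$ for some $a_1,h>0$. Taking $a_2=\infty$ in \eqref{eq:concave}, we would find for each $\theta\in(0,1)$ an interval of length $h$ on which $\tail=\theta\tail(a_1)$. These would be uncountably many disjoint intervals.

We may therefore define $\psi_h$ on the range of $\tail$ by $\psi_h(\tail(a)):=\tail(a+h)$, and \eqref{eq:concave} says that $\psi_h$ is concave. If $\tail$ had a first zero $z_0<\infty$, then $\psi_{z_0/2}$ would vanish on $[0,\tail(z_0/2)]$ and be positive at $\tail(z_0/4)$, contradicting concavity. So $\tail>0$ on $(0,\infty)$.

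For $\delta>0$, the function $m^{(\delta)}(z):=(\tail(z)-\tail(z+\delta))/\delta$ is thus positive and continuous. The ratio $m^{(\delta)}(z+h)/m^{(\delta)}(z)$ is the slope of the chord of $\psi_h$ over $[\tail(z+\delta),\tail(z)]$, so it is non-decreasing in $z$. Hence $m^{(\delta)}$ is log-convex, and in particular convex.

As $\delta\downarrow0$, these functions have a finite limit a.e., because $\tail$ is monotone. By convexity they converge locally uniformly on $(0,\infty)$ to a convex function $m$, and integration shows that $m$ is a density of $\Pi$. Being convex and integrable at infinity, $m$ is non-increasing. It is positive because $\tail>0$, and it is log-convex as a limit of log-convex functions.

\emph{Step 3: short intervals.} We claim that, for $x,c>0$ and $T\downarrow0$,
\begin{equation}\label{eq:local}
\PP(x<S_T\le x+cT)=T^2\big(c\,m(x)+o(1)\big).
\end{equation}
Put $\eta:=x/3$, and let $V_T$ be the sum of the claims of size at most $\eta$. For $T<1$ and $\vartheta:=\eta^{-1}\log(1/T)$, convexity gives $e^{\vartheta z}-1\le z/(\eta T)$ on $[0,\eta]$. By Chernoff's bound,
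\[
\PP(V_T>x)\le T^3\exp\Big(\eta^{-1}\int_0^\eta z\,m(z)\,dz\Big).
\]
So histories with no claim above $\eta$ contribute $O(T^3)$ to \eqref{eq:local}. Histories with at least two such claims have probability $O(T^2)$, and conditionally on them $S_T$ has a density bounded by $m(\eta)/\tail(\eta)$. They also contribute $O(T^3)$. Histories with exactly one such claim contribute
\[
Te^{-T\tail(\eta)}\,\EE\int_x^{x+cT}(m\one_{(\eta,\infty)})(s-V_T)\,ds .
\]
Since $V_T\to0$ in probability, bounded convergence proves \eqref{eq:local}.

\emph{Step 4: the second largest claim.} Fix $\epsilon,\delta>0$, and put $\chi(y):=(y-\epsilon)^+\wedge\delta$. Let $Z(\omega)$ be the second largest atom mass of $\omega$, with $Z=0$ if there are fewer than two atoms. Since $0\le Z(\omega+\omega')-Z(\omega)\le|\omega'|$, the map
\[
R(\omega):=|\omega|-\chi(Z(\omega))
\]
is a treaty for every horizon.

The event $\{R(\xi_T)\le x<S_T\}$ requires at least two claims above $\epsilon$. Three or more occur with probability $O(T^3)$. On the event that there are exactly two, their ordered sizes $y<z$ have sub-probability density $T^2e^{-T\tail(\epsilon)}m(y)m(z)$. The sum of the other claims is independent of them and tends to $0$ in probability. By dominated convergence,
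\[
\frac{\PP(R(\xi_T)\le x<S_T)}{T^2}\ \longrightarrow\ W_\delta(x):=\iint_{\epsilon<y<z}\one_{\{x<y+z\le x+\chi(y)\}}\,m(y)m(z)\,dy\,dz .
\]
The probability on the left equals $\PP(x<S_T\le a_R(x))$, where $a_R$ is computed at horizon $T$. Comparison with \eqref{eq:local} gives
\[
\frac{a_R(x)-x}{T}\ \longrightarrow\ \frac{W_\delta(x)}{m(x)} .
\]
By Lemma~\ref{lem:crit}, the left-hand side is non-decreasing in $x$ for $T=T_n$. Hence $W_\delta/m$ is non-decreasing.

Finally, let $x>2\epsilon$. For fixed $y>\epsilon$, the integral of $m(z)$ in the definition of $W_\delta(x)$ is at most $\delta m(\epsilon)$. After division by $\delta$, it tends to $m(x-y)\one_{\{y<x/2\}}$ as $\delta\downarrow0$, provided $y\ne x/2$. Thus $W_\delta(x)/(\delta m(x))\to k_\epsilon(x)$, and $k_\epsilon$ is non-decreasing.
\end{proof}

\subsection{Tweedie and Pareto claims}

\begin{proposition}
Let $m(z)=cz^{-1-\alpha}e^{-\theta z}$ with $c>0$, where either $\theta>0$ and $\alpha<1$, or $\theta=0$ and $0<\alpha<1$. Then \textup{(C)} holds if and only if $-1\le\alpha\le1/2$.
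\end{proposition}

\begin{proof}
The density is log-convex exactly when $\alpha\ge-1$. Put $w(u):=u(1-u)$ and $v:=\epsilon/a\in(0,1/2)$. Then
\[
k_\epsilon(a)=c\,\epsilon^{-\alpha}v^\alpha\int_v^{1/2}w^{-1-\alpha}\,du .
\]
Differentiation in $v$ shows that $k_\epsilon$ is non-decreasing if and only if
\[
E(v):=\frac{w(v)^{-\alpha}}{1-v}-\alpha\int_v^{1/2}w^{-1-\alpha}\,du\ \ge0,\qquad0<v<1/2 .
\]
The identity $\big((1-2u)w^{-\alpha}\big)'=-\alpha w^{-1-\alpha}+(4\alpha-2)w^{-\alpha}$ gives
\[
E(v)=\frac{v(3-2v)}{1-v}\,w(v)^{-\alpha}+(2-4\alpha)\int_v^{1/2}w^{-\alpha}\,du .
\]
The first term is positive and tends to $0$ as $v\downarrow0$. Hence $E\ge0$ exactly when $\alpha\le1/2$.
\end{proof}

The range $-1\le\alpha<0$ is the Cram\'er--Lundberg model with gamma claims of shape at most $1$. The values $\alpha=0$ and $\alpha=1/2$ give the gamma and inverse Gaussian processes. A stable subordinator satisfies (C) exactly when its index is at most $1/2$. The same threshold occurs for a different property of stable laws in \cite{Si11}.

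\begin{remark}
Exponential tilting does not change $k_\epsilon$, and by \eqref{eq:shift} condition (C) is preserved by deductibles. It therefore holds for the tempered Pareto densities $c(1+z)^{-1-\alpha}e^{-\theta z}$ with $-1\le\alpha\le1/2$ and $\theta>0$.

It fails for Pareto claims with finite mean, that is, for $m(z)=c(1+z)^{-1-\alpha}$ with $\alpha>1$. Indeed, with $\lambda=\int m$,
\[
\frac{(m*m)(a)}{2m(a)}-\lambda=\int_0^{a/2}m(y)\Big(\frac{m(a-y)}{m(a)}-1\Big)dy-\tail(a/2).
\]
This tends to $0$ by dominated convergence. It is positive for large $a$, since the bracket is at least $y/(1+a)$ while $\tail(a/2)=O(a^{-\alpha})$. So it cannot be non-decreasing.
\end{remark}

\subsection{Long horizons and general claim sizes}

On the scale of the standard deviation of $S_T$, the obstructions found in Section~\ref{sec:nec} disappear as $T\to\infty$.

\begin{theorem}\label{thm:large}
Let $\Pi\ne0$ be any L\'evy measure of a driftless subordinator with $\sigma^2:=\int z^2\,\Pi(dz)<\infty$. There is a function $\Theta(T)=o(\sqrt T)$, as $T\to\infty$, with the following property. For every no-sabotage strategy $r$ on $[0,T]$, some Bass strategy $r^*$ satisfies
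\[
\Wcal_2\big(\Law(L^r),\Law(L^{r^*})\big)\le\Theta(T),\qquad\sqrt{J(r^*)}\le\sqrt{J(r)}+\Theta(T).
\]
\end{theorem}

The proof adapts to small jumps the martingale proof of Bobkov's inequality \cite{Bo97} given in \cite{CaHsLe97,BaMa00}.

\begin{proof}
The second bound follows from the first by Theorem~\ref{thm:mon} and the triangle inequality for $\Wcal_2$. For the first, take any horizons $T_n\to\infty$ and any treaties $R_n$. It suffices to find a subsequence along which $\Law(R_n(\xi_{T_n}))$ is within $o(\sqrt{T_n})$ of $\Acal_{T_n}$, because centering does not increase $\Wcal_2$. We drop the index and put
\[
\epsilon:=(\sigma\sqrt T)^{-1},\qquad Y:=\epsilon\big(R(\xi_T)-\EE[R(\xi_T)]\big),\qquad\text{so that }0\le\nabla_{t,z}Y\le\epsilon z .
\]

Split the Clark--Ocone integral of $Y$ at $\epsilon z=1$. The part with $\epsilon z>1$ has second moment at most $\sigma^{-2}\int_{z>1/\epsilon}z^2\,\Pi(dz)\to0$. The other part is the terminal value of a martingale whose jumps and predictable bracket are at most $1$, so it is bounded in $L^4$. Thus the variables $Y^2$ are uniformly integrable. Along a subsequence, $\Law(Y)\to\nu$ in $\Wcal_2$.

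Let $\psi:\RR\to[\eta,1-\eta]$, with $0<\eta<1/2$, be non-decreasing and $C^2$ with bounded derivatives. Below, $C$ depends only on $\psi$ and $\eta$. Consider the martingales
\[
U_t:=\EE[\psi(Y)\mid\Fcal_t],\qquad V_t:=\EE[\psi'(Y)\mid\Fcal_t],
\]
with Clark--Ocone integrands $u(t,z)$ and $v(t,z)$. We have $0\le\nabla_{t,z}\psi(Y)\le\epsilon z\,\psi'(Y)+C\epsilon z(\epsilon z\wedge1)$, and $\psi,\psi'$ are bounded and Lipschitz. Hence
\begin{equation}\label{eq:uv}
|u|+|v|\le C(\epsilon z\wedge1),\qquad u^2\le\epsilon^2z^2V_{t-}^2+C\epsilon^2z^2(\epsilon z\wedge1).
\end{equation}
Both $(U_{t-},V_{t-})$ and $(U_{t-}+u,V_{t-}+v)$ lie in the rectangle $Q:=[\eta,1-\eta]\times[0,\|\psi'\|_\infty]$.

The function $\Psi(s,p,q):=\sqrt{I(p)^2+sq^2}$ is smooth and bounded away from $0$ on $[0,1]\times Q$, with $\partial_s\Psi=q^2/(2\Psi)$. Since the Euclidean norm is convex and $II''=-1$, the second derivative of $\Psi$ in $(p,q)$ in the direction $(u,v)$ is at least $-u^2/\Psi$. By It\^o's formula, Taylor's formula and \eqref{eq:uv}, the drift of $\Psi(t/T,U_t,V_t)$ is at least
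\[
\frac{V_{t-}^2}{2\Psi}\Big(\frac1T-\epsilon^2\sigma^2\Big)-C\epsilon^2\int z^2(\epsilon z\wedge1)\,\Pi(dz).
\]
The first term is zero and the second is $o(1/T)$. Integrating over $[0,T]$, taking expectations and passing to the limit, we obtain
\[
I\Big(\int\psi\,d\nu\Big)\le\int\sqrt{I(\psi)^2+(\psi')^2}\,d\nu .
\]

Apply this to $\psi=\eta+(1-2\eta)\Phi((\cdot-x)/\delta)$ and let $\eta\downarrow0$. If $G_\delta$ is the CDF of $\nu*\mathcal N(0,\delta^2)$, the result is
\[
I(G_\delta(x))\le\sqrt{1+\delta^2}\;G_\delta'(x),\qquad x\in\RR .
\]
So the monotone map $G_\delta^{-1}\circ\Phi$, which sends $\gamma$ to $\nu*\mathcal N(0,\delta^2)$, is $\sqrt{1+\delta^2}$-Lipschitz. Its value at $0$ is a median and stays bounded as $\delta\downarrow0$. A subsequential limit is a contraction $g$ sending $\gamma$ to $\nu$.

Now define the contraction $\varphi(s):=\EE[R(\xi_T)]+\epsilon^{-1}g\big(\epsilon(s-\EE[S_T])\big)$. Then
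\[
\epsilon\,\Wcal_2\big(\Law(R(\xi_T)),\Law(\varphi(S_T))\big)\le\Wcal_2(\Law(Y),\nu)+\Wcal_2\big(\gamma,\Law(\epsilon(S_T-\EE[S_T]))\big).
\]
The first term tends to $0$ by the choice of $\nu$. The second tends to $0$ by the central limit theorem, since both laws have second moment $1$.
\end{proof}

\begin{remark}[The no-sabotage condition is needed]
Under (C), the strategy $r(t,z)=\one_{\{z\ge1\}}$ gives a shifted Poisson law, whereas every law in $\Acal_T$ has connected support. So Corollary~\ref{cor:reins} does not extend to all strategies.

The same is true of Theorem~\ref{thm:large}. Take $B\in\Fcal_1$ with $\PP(B)=\theta\in(0,1)$, and let $r(t,z)=z\one_B\one_{\{t>1\}}$. Then $L^r/(\sigma\sqrt T)$ converges in law to $\theta\gamma+(1-\theta)\delta_0$. At $0-$, this law has CDF $\theta/2$ and density $\theta I(1/2)<I(\theta/2)$. It is therefore not the image of $\gamma$ under a contraction, while every limit of rescaled centered laws from $\Acal_T$ is.
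\end{remark}

\begin{thebibliography}{99}

\bibitem{AcAlGa25} B.~Acciaio, H.~Albrecher, B.~Garc\'ia Flores. Optimal reinsurance from an optimal transport perspective. \emph{Insurance Math. Econom.} 122 (2025), 194--213.

\bibitem{AGMP} B.~Acciaio, B.~Garcia Flores, A.~Marini, G.~Pammer. Dynamic reinsurance via martingale transport. arXiv:2601.10375.

\bibitem{BaMa00} F.~Barthe, B.~Maurey. Some remarks on isoperimetry of Gaussian type. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36 (2000), 419--434.

\bibitem{BlLa26} C.~Blier-Wong, J.-G.~Lauzier. Comonotonic improvement under feasibility constraints. arXiv:2604.24546.

\bibitem{Bo97} S.~G.~Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Ann. Probab.} 25 (1997), 206--214.

\bibitem{BoHo96} S.~G.~Bobkov, C.~Houdr\'e. Variance of Lipschitz functions and an isoperimetric problem for a class of product measures. \emph{Bernoulli} 2 (1996), 249--255.

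\bibitem{BoLe91} B.~Bollob\'as, I.~Leader. Isoperimetric inequalities and fractional set systems. \emph{J. Combin. Theory Ser. A} 56 (1991), 63--74.

\bibitem{Bo62} K.~Borch. Equilibrium in a reinsurance market. \emph{Econometrica} 30 (1962), 424--444.

\bibitem{Bo75} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30 (1975), 207--216.

\bibitem{CaHsLe97} M.~Capitaine, E.~P.~Hsu, M.~Ledoux. Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces. \emph{Electron. Comm. Probab.} 2 (1997), 71--81.

\bibitem{CaDa03} G.~Carlier, R.-A.~Dana. Pareto efficient insurance contracts when the insurer's cost function is discontinuous. \emph{Econom. Theory} 21 (2003), 871--893.

\bibitem{DeJoSa} L.~Decreusefond, A.~Joulin, N.~Savy. Upper bounds on Rubinstein distances on configuration spaces and applications. arXiv:0812.3221.

\bibitem{Ef65} B.~Efron. Increasing properties of P\'olya frequency functions. \emph{Ann. Math. Statist.} 36 (1965), 272--279.

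\bibitem{HoPr} C.~Houdr\'e, N.~Privault. Surface measures and related functional inequalities on configuration spaces. arXiv:2103.11546.

\bibitem{LaMe94} M.~Landsberger, I.~Meilijson. Co-monotone allocations, Bickel--Lehmann dispersion and the Arrow--Pratt measure of risk aversion. \emph{Ann. Oper. Res.} 52 (1994), 97--106.

\bibitem{LaPe11} G.~Last, M.~D.~Penrose. Martingale representation for Poisson processes with applications to minimal variance hedging. \emph{Stochastic Process. Appl.} 121 (2011), 1588--1606.

\bibitem{LeTh81} T.~Lewis, J.~W.~Thompson. Dispersive distributions, and the connection between dispersivity and strong unimodality. \emph{J. Appl. Probab.} 18 (1981), 76--90.

\bibitem{LuRu08} M.~Ludkovski, L.~R\"uschendorf. On comonotonicity of Pareto optimal risk sharing. \emph{Statist. Probab. Lett.} 78 (2008), 1181--1188.

\bibitem{NoPeYa} I.~Nourdin, G.~Peccati, X.~Yang. Restricted hypercontractivity on the Poisson space. arXiv:1904.08211.

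\bibitem{Sa15} F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\bibitem{Sa99} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{SaMo78} I.~W.~Saunders, P.~A.~P.~Moran. On the quantiles of the gamma and $F$ distributions. \emph{J. Appl. Probab.} 15 (1978), 426--432.

\bibitem{Si11} T.~Simon. Multiplicative strong unimodality for positive stable laws. \emph{Proc. Amer. Math. Soc.} 139 (2011), 2587--2595.

\bibitem{St17} M.~Strzelecka. Isoperimetric problem for exponential measure on the plane with $\ell_1$-metric. arXiv:1606.03342.

\bibitem{SuTs74} V.~N.~Sudakov, B.~S.~Tsirel'son. Extremal properties of half-spaces for spherically invariant measures. \emph{Zap. Nauchn. Sem. LOMI} 41 (1974), 14--24.

\end{thebibliography}
\end{document}
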